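\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,braket,hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\CZ}{\mathrm{CZ}}
\newcommand{\qedb}{\hfill$\blacksquare$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{On the Hammersley-Clifford Theorem for Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hammersley-Clifford theorem derives a factorization over cliques from conditional independence. Piatkowski and Zoufal built quantum circuits that factorize over the cliques of a graphical model, and called this a unitary Hammersley-Clifford theorem. We ask for the converse. Call a unitary Markov if it splits into two commuting factors across every separator of a graph. Must it be a product of commuting clique gates? We prove that this holds if and only if the graph is strictly chordal, that is, it has no induced hole, gem or dart. On every other graph it fails because of an explicit Clifford circuit. This includes the square and honeycomb lattices, where the theorem for quantum states is true. The failure can be severe. On cycles, a Markov unitary can have exponentially small overlap with every factorizing one. On $K_{n,n}$ with one qubit per vertex, it can require $\Omega(4^n/n)$ gates, although all cliques have at most two vertices. We also prove two positive results: a non-commuting factorization exists on all chordal graphs, and a spectral condition, the absence of roots of unity, makes the problem equivalent to the one for states.
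\end{abstract}

\section{Introduction}
An undirected graphical model can be specified by conditional independences or by a product of clique potentials. For positive distributions the two descriptions agree on every graph \cite{HC}. Without positivity they still agree on chordal graphs \cite{Lauritzen}, but not on the 4-cycle \cite{Moussouris}. The substantial direction leads from independence to factorization: it turns a qualitative assumption into a model with few parameters.

Piatkowski and Zoufal \cite{PZ} sample from a discrete graphical model with a quantum circuit that has one block per maximal clique. They refer to this product form as a unitary Hammersley-Clifford theorem. The blocks commute, so their product splits into two commuting parts across every separator. In their construction, however, the factorization is inherited from the given potentials. It is not derived from an independence property of the unitary.

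In this work, we decide when such a derivation is possible. It is possible exactly on the graphs that arise from block graphs by duplicating vertices. We then measure how badly it fails on other graphs and determine two weaker statements that remain true. To our knowledge, the question has not been considered before.

The closest results concern states. Leifer and Poulin \cite{LP} showed that the logarithm of a full-rank quantum Markov network is a sum of clique terms. The terms can be chosen to commute on trees \cite{PH} and, by a theorem of Brown and Poulin \cite{BP}, on all triangle-free graphs. Brown and Poulin also give a five-vertex counterexample with triangles. Lauritzen and Zwiernik \cite{LZ} study Markov states on chordal graphs. We show that the theorems of Leifer-Poulin and of Brown-Poulin are both false for unitaries. A second line of work decomposes unitaries under no-influence constraints \cite{ANW,LB,VMA}. Those decompositions use a second copy of the system or non-commuting layers. Kov\'acs, Turner and Masanes \cite{KTM} describe tripartite unitaries under which operators never cross the middle system. We use the same time-evolved algebras as they do; our problem is whether splittings at many separators can be made compatible.

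\section{Problem formulation}
We first fix a Markov property for unitaries and then state the question.

\subsection{Graphs and operators}
Let $G=(V,E)$ be a finite graph and $\cC$ its set of maximal cliques. A \emph{separation} is a partition $(A,S,B)$ of $V$, with empty parts allowed, such that no edge joins $A$ to $B$. A \emph{hole} is an induced cycle of length at least four, and a graph without holes is \emph{chordal}. The \emph{gem} is a path $a$--$p$--$b$--$c$ together with a vertex $h$ adjacent to all four. The \emph{dart} is the gem without the edge $bc$. Chordal graphs with no induced gem or dart are called \emph{strictly chordal} or \emph{block duplicate} graphs \cite{GP}. Trees and complete graphs are examples.

Each vertex carries a Hilbert space $\cH_v$ of finite dimension at least two, and $\cH=\bigotimes_v\cH_v$. We write $\cA_A$ for the algebra of operators supported on $A\subseteq V$. An operator lies in $\cA_A$ if and only if it commutes with $\cA_{V\setminus A}$. The normalized trace is $\tau$. The Pauli gates on qubit $k$ are $X_k$ and $Z_k$, and $\CZ$ is the controlled-$Z$ gate.

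\subsection{The unitary factorization problem}
A probability mass function is Markov if, for every separation, it is a product of a function of $x_{A\cup S}$ and a function of $x_{S\cup B}$. A density matrix is a quantum Markov network if it is, in the same way, a product of two \emph{commuting} positive operators \cite{HJPW,BP}. We impose this condition on unitaries.

\begin{definition}[Markov Unitary]
A unitary $U$ on $\cH$ \emph{splits} at a separation $(A,S,B)$ if
\begin{equation}\label{eq:split}
U=WW'=W'W\qquad\text{for some unitaries } W\in\cA_{A\cup S},\ W'\in\cA_{S\cup B}.
\end{equation}
It is \emph{Markov} on $G$ if it splits at every separation. It \emph{factorizes} on $G$ if $U=\prod_{C\in\cC}F_C$ for pairwise commuting unitaries $F_C\in\cA_C$.
\end{definition}

No clique meets both $A$ and $B$, so a factorizing unitary is Markov. The clique blocks of \cite{PZ} give an example. Each acts on a clique, on one auxiliary qubit shared by all blocks, and on one private auxiliary qubit. They commute because they are diagonal on all shared qubits. For a chain of four variables, the variables and the shared qubit already induce a gem.

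\begin{definition}[Unitary Factorization Problem]
Determine the graphs $G$ on which, for every choice of the spaces $\cH_v$, every Markov unitary factorizes.
\end{definition}

The usual proof of the Hammersley-Clifford theorem takes a logarithm and applies M\"obius inversion. The logarithm of a unitary is not canonical, and we will see that no choice of it works in general.

\section{Main Results}
We give the classification first. We then quantify the failure outside the class and describe what remains true.

\subsection{The Classification}
\begin{theorem}[Unitary Hammersley-Clifford Converse]\label{thm:main}
Every Markov unitary on $G$ factorizes, for all local dimensions, if and only if $G$ is strictly chordal. On each hole, on the gem and on the dart, there is a Clifford circuit with at most two qubits per vertex that is Markov and does not factorize.
\end{theorem}
The proof is in Appendix~\ref{app:main}.

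For sufficiency, the difficulty is that the factors supplied by different separations need not commute with each other. We use them only to show that a certain power of $U$ has the same spectrum on several multiplicity spaces. New, commuting factors are then built from a root of that power.

The gem and the dart fail for a common reason. We place on the path $a$--$p$--$b$ a unitary of order four that does not split at $p$. It does split when the separator also contains a cyclic counter, which we place on $h$. Coupling the counter to $c$ prevents the gates of a factorization from using it.

\subsection{The Size of the Failure}
For a ring of qubits, let
\begin{equation}\label{eq:czx}
R\ket{x}=(-1)^{q(x)}\ket{\bar x},\qquad q(x)=\sum_k x_kx_{k+1},
\end{equation}
where $\bar x$ is $x$ with all bits flipped. This is the CZX symmetry of Chen, Liu and Wen \cite{CLW}.

\begin{theorem}[Cycles]\label{thm:ring}
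Let $n\ge4$ and $m\ge2$, and give each vertex of the $n$-cycle $m$ consecutive qubits of a ring of $nm$ qubits. Then $R$ is Markov and does not factorize. Moreover, there is $\varepsilon_m\in(0,1)$, independent of $n$, such that every factorizing unitary $F$ satisfies
\[
|\tau(R^\dagger F)|^2\le(1-\varepsilon_m)^{\lfloor n/5\rfloor}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:ring}.

The obstruction to factorization is the known anomaly of $R$, which we detect by the restriction method of Else and Nayak \cite{EN}. What is new is that the Markov property cannot see it. A separation cuts the ring an even number of times, and the contributions of the cuts cancel. Since $m$ is arbitrary, the example survives the merging of neighbouring sites, unlike the lattice of counterexamples for states in \cite{BP}.

The unitary $R$ is still a shallow circuit, so one might hope that the Markov property always yields a short description in terms of cliques. It does not.

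\begin{theorem}[Bicliques]\label{thm:biclique}
Put one qubit on each vertex of $K_{n,n}$, and let $\Sigma$ swap the two sides. For every $n$-qubit unitary $Q$, the unitary $U_Q=\Sigma\,(Q\otimes Q^\dagger)$ is Markov. Furthermore:
\begin{enumerate}
\item[(i)] For $n\ge4$, some $U_Q$ is not of the form $e^{iH}$ with $H$ a sum of Hermitian clique terms, commuting or not.
\item[(ii)] There is $c>0$ such that, for all large $n$, some $U_Q$ satisfies $|\tau(F^\dagger U_Q)|\le1/2$ for every circuit $F$ of at most $c\,4^n/n$ two-qubit gates on arbitrary pairs of the $2n$ qubits.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:biclique}. It uses the conjugated swaps of Arrighi, Nesme and Werner \cite{ANW}. In contrast, positive Markov distributions and full-rank quantum Markov networks on the same graph have $\cO(n^2)$ parameters \cite{HC,LP}.

\subsection{What Remains True}
One remedy is to give up commutativity.

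\begin{theorem}[Ordered Factorization]\label{thm:chordal}
If $G$ is chordal, its maximal cliques have an order $C_1,\dots,C_k$ such that every Markov unitary equals $F_1\cdots F_k$ for some unitaries $F_j\in\cA_{C_j}$. Hence, on any graph of treewidth $w$ with one qubit per vertex, every Markov unitary has an exact circuit of $\cO(|V|\,4^w)$ one- and two-qubit gates.
\end{theorem}
The proof is in Appendix~\ref{app:chordal}. As $K_{n,n}$ has treewidth $n$, Theorem~\ref{thm:biclique} shows that the base $4$ is optimal and that treewidth cannot be replaced by clique size.

Another remedy is a hypothesis on the spectrum, which plays the part of positivity. Following Borel \cite{Borel}, call $U$ \emph{neat} if the multiplicative group generated by its eigenvalues contains no root of unity other than $1$.

\begin{theorem}[Neat Unitaries]\label{thm:neat}
On any graph $G$, a neat Markov unitary equals $e^{iH}$ for a sum $H$ of Hermitian clique terms. For fixed local dimensions, the following are equivalent:
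\begin{enumerate}
\item[(i)] Every neat Markov unitary on $G$ factorizes.
\item[(ii)] The logarithm of every full-rank quantum Markov network on $G$ is a sum of commuting Hermitian clique terms.
\end{enumerate}
Moreover, every Markov unitary has a positive power that is neat and Markov.
\end{theorem}
The proof is in Appendix~\ref{app:neat}. The factorization problem for states is thus the torsion-free case of ours. Statement (ii) holds on triangle-free graphs \cite[Theorem 4]{BP}, which gives the following.

\begin{corollary}[Triangle-Free Graphs]
On a triangle-free graph, every neat Markov unitary factorizes, and every Markov unitary has a positive power that factorizes. All Markov unitaries factorize if and only if the graph is a forest.
\end{corollary}

\section{Limitations}
Theorem~\ref{thm:main} is sharp as soon as two qubits per vertex are allowed. With exactly one qubit per vertex, factorization may hold on more graphs, although not on all, by Theorem~\ref{thm:biclique}. The constant $\varepsilon_m$ comes from compactness and is not explicit. Theorem~\ref{thm:chordal} gives a sufficient condition only. In particular, we do not know whether excluding a fixed biclique as a subgraph forces Markov unitaries on qubits to have polynomial-size circuits. Finally, the positive results assert that the gates exist, and make no claim about the cost of computing them.

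\section{Conclusion}
Conditional independence forces a unitary to be a product of commuting clique gates exactly on strictly chordal graphs. On all other graphs, the product form of the circuits in \cite{PZ} is a strictly stronger property than being Markov. On triangle-free graphs the difference is due entirely to torsion in the group generated by the eigenvalues, and it is large enough to hide an arbitrary computation on half of the qubits.

\begin{thebibliography}{99}
\bibitem{ANW} P.~Arrighi, V.~Nesme, R.~Werner. Unitarity plus causality implies localizability. arXiv:0711.3975.
\bibitem{Borel} A.~Borel. \emph{Introduction aux groupes arithm\'etiques}. Hermann, 1969.
\bibitem{BV} S.~Bravyi, M.~Vyalyi. Commutative version of the local Hamiltonian problem and common eigenspace problem. \emph{Quantum Inf. Comput.} 5:187, 2005.
\bibitem{BP} W.~Brown, D.~Poulin. Quantum Markov networks and commuting Hamiltonians. arXiv:1206.0755.
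\bibitem{CLW} X.~Chen, Z.-X.~Liu, X.-G.~Wen. Two-dimensional symmetry-protected topological orders and their protected gapless edge excitations. \emph{Phys. Rev. B} 84:235141, 2011.
\bibitem{EN} D.~V.~Else, C.~Nayak. Classifying symmetry-protected topological phases through the anomalous action of the symmetry on the edge. arXiv:1409.5436.
\bibitem{GP} M.~C.~Golumbic, U.~N.~Peled. Block duplicate graphs and a hierarchy of chordal graphs. \emph{Discrete Appl. Math.} 124:67--71, 2002.
\bibitem{HC} J.~M.~Hammersley, P.~Clifford. Markov fields on finite graphs and lattices. Manuscript, 1971.
\bibitem{HJPW} P.~Hayden, R.~Jozsa, D.~Petz, A.~Winter. Structure of states which satisfy strong subadditivity of quantum entropy with equality. \emph{Commun. Math. Phys.} 246:359--374, 2004.
\bibitem{KTM} M.~D.~Kov\'acs, C.~J.~Turner, L.~Masanes. Causally constrained quantum operator dynamics. arXiv:2602.06913.
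\bibitem{Lauritzen} S.~Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.
\bibitem{LZ} S.~Lauritzen, P.~Zwiernik. The Markov marginal problem for density operators. arXiv:2605.19453.
\bibitem{LP} M.~Leifer, D.~Poulin. Quantum graphical models and belief propagation. arXiv:0708.1337.
\bibitem{LB} R.~Lorenz, J.~Barrett. Causal and compositional structure of unitary transformations. arXiv:2001.07774.
\bibitem{MM} E.~Meckes, M.~Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{Moussouris} J.~Moussouris. Gibbs and Markov random systems with constraints. \emph{J. Stat. Phys.} 10:11--33, 1974.
\bibitem{PZ} N.~Piatkowski, C.~Zoufal. On quantum circuits for discrete graphical models. arXiv:2206.00398.
\bibitem{PH} D.~Poulin, M.~B.~Hastings. Markov entropy decomposition: a variational dual for quantum belief propagation. arXiv:1012.2050.
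\bibitem{VMA} A.~Vanrietvelde, O.~Mestoudjian, P.~Arrighi. Causal decompositions of 1D quantum cellular automata. arXiv:2506.22219.
\bibitem{VMS} J.~J.~Vartiainen, M.~M\"ott\"onen, M.~M.~Salomaa. Efficient decomposition of quantum gates. \emph{Phys. Rev. Lett.} 92:177902, 2004.
\bibitem{WWW} J.~Wang, X.-G.~Wen, E.~Witten. Symmetric gapped interfaces of SPT and SET states: systematic constructions. \emph{Phys. Rev. X} 8:031048, 2018.
\end{thebibliography}

\appendix

\section{Orbit Algebras and Multiway Splitting}
Given $U$ and $A\subseteq V$, let $\cM_A$ be the $*$-algebra generated by all $U^t\cA_AU^{-t}$ with $t\in\mathbb Z$. It is invariant under conjugation by $U$.

\begin{lemma}\label{lem:orbit}
\begin{enumerate}
\item[(a)] An operator that commutes with $U$ and with $\cA_A$ commutes with $\cM_A$.
\item[(b)] If $\cM_A$ commutes with $\cA_B$, then it commutes with $\cM_B$.
\item[(c)] If \eqref{eq:split} holds, then $\cM_A$ and $\cM_B$ commute. Conjugation by $W$ agrees with conjugation by $U$ on $\cM_A$ and is trivial on $\cM_B$.
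\end{enumerate}
\end{lemma}
\noindent\emph{Proof.} For (a) and (b), conjugate the assumed commutation relation by $U^t$. For (c), part (a) shows that $W$ commutes with $\cM_B$ and that $W'$ commutes with $\cM_A$. Hence $U^t\cA_AU^{-t}=W^t\cA_AW^{-t}\subseteq\cA_{A\cup S}$, and (b) applies. \qedb

\begin{lemma}[Multiway Splitting]\label{lem:multi}
Let $V=S\sqcup A_1\sqcup\dots\sqcup A_k$, and suppose that $U$ splits at $(A_i,S,\bigcup_{j\ne i}A_j)$ for each $i$. Then $U=U_1\cdots U_k$ for commuting unitaries $U_i\in\cA_{A_i\cup S}$.
\end{lemma}
\noindent\emph{Proof.} Let $W_i\in\cA_{A_i\cup S}$ be the first factor of the $i$-th splitting, and write
\[
\cM_i:=\cM_{A_i}\cong\bigoplus_{s\in\Omega_i}\operatorname{End}(E_{i,s}).
\]
These algebras commute pairwise by Lemma~\ref{lem:orbit}. The standard decomposition of commuting algebras, used in the same way in \cite{BV}, gives
\[
\cH=\bigoplus_{\omega\in\Omega}E_\omega\otimes K_\omega,\qquad
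\Omega=\Omega_1\times\dots\times\Omega_k,\qquad
E_\omega=E_{1,\omega_1}\otimes\dots\otimes E_{k,\omega_k}.
\]
Here $\cM_i$ acts on the factor $E_{i,\omega_i}$, and the multiplicity space $K_\omega$ may be zero.

Conjugation by $U$ is an automorphism of $\cM_i$. It is therefore given by a permutation $\pi_i$ of $\Omega_i$ and by unitaries $E_{i,s}\to E_{i,\pi_is}$. Let $\pi_i$ act on the $i$-th coordinate of $\Omega$, and let $u_i:E_\omega\to E_{\pi_i\omega}$ apply these unitaries to the $i$-th factor. The $u_i$ commute. Put $\pi=\pi_1\cdots\pi_k$ and $u=u_1\cdots u_k$.

We know how $U$ and $W_i$ conjugate each $\cM_j$, the latter by Lemma~\ref{lem:orbit}(c). Thus $U$ maps the summand $\omega$ onto the summand $\pi\omega$, and $W_i$ maps it onto the summand $\pi_i\omega$. By Schur's lemma, on each summand,
\[
U=u\otimes w,\qquad W_i=u_i\otimes w_i,
\]
with unitaries $w:K_\omega\to K_{\pi\omega}$ and $w_i:K_\omega\to K_{\pi_i\omega}$. From $UW_i=W_iU$ we get $ww_i=w_iw$. The $w_i$ need not commute with each other.

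Fix an orbit $O\subseteq\Omega$ of the group generated by $\pi_1,\dots,\pi_k$. This group is abelian, so all cycles of $\pi$ in $O$ have the same length $m$. Then $w^m$ preserves each $K_\omega$ with $\omega\in O$, and the $w_i$ intertwine its restrictions. All these restrictions are therefore unitarily equivalent to one unitary $g$ on a space $K$. Choose a unitary $r$ on $K$ with $r^m=g$.

In each cycle of $\pi$ in $O$, choose a point $\omega$ and a unitary $\iota_\omega:K\to K_\omega$ with $w^m\iota_\omega=\iota_\omega g$. Set
\[
\iota_{\pi^t\omega}=w^t\iota_\omega r^{-t}.
\]
The right side depends only on $t$ modulo $m$, so this is well defined. It gives $w\iota_\omega=\iota_{\pi\omega}r$ for all $\omega\in O$. After identifying each $K_\omega$ with $K$ through $\iota_\omega$, the part of $\cH$ over $O$ is $(\bigoplus_{\omega\in O}E_\omega)\otimes K$, and $U=u\otimes r$ on it.

On this part, define $U_1=u_1\otimes r$ and $U_i=u_i\otimes I$ for $i>1$. Take the direct sum over all orbits. The $U_i$ commute and their product is $U$. For $j\ne i$, the unitary $U_i$ changes neither $\omega_j$ nor the factor $E_{j,\omega_j}$, so it commutes with $\cM_j\supseteq\cA_{A_j}$. Hence $U_i\in\cA_{A_i\cup S}$. \qedb

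\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Sufficiency}
Let $G$ be strictly chordal and $U$ Markov.

\paragraph{Reduction to block graphs.} If two vertices have the same closed neighbourhood, merge them into one vertex that carries the tensor product of their spaces. The new graph is isomorphic to an induced subgraph of $G$. The unitary $U$ is Markov on it, and a factorization on it is a factorization on $G$. We may thus assume that no such pair exists.

Suppose now that $G$ has an induced diamond: adjacent vertices $h,p$ with non-adjacent common neighbours $a,b$. After possibly exchanging $h$ and $p$, some vertex $c\ne p$ is adjacent to $h$ and not to $p$. If $c$ is adjacent to neither of $a,b$, the five vertices induce a dart. If it is adjacent to exactly one, they induce a gem. If it is adjacent to both, then $a,p,b,c$ is a hole. So there is no induced diamond.

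It follows by induction on the length that every cycle spans a clique. Indeed, a chord divides the cycle into two cliques that share an edge, and a non-adjacent pair would form a diamond with that edge. Hence the blocks of $G$ are its maximal cliques.

We may also assume that $G$ is connected. Lemma~\ref{lem:multi} with $S=\emptyset$ gives $U=\bigotimes_iU_i$ over the components. Extend a separation of component $i$ by adding all other components to $B$, and take $W$ from \eqref{eq:split}. It commutes with $U$ and with each $U_j$, $j\ne i$, and hence with $U_i$. Also $W^{-1}U_i$ commutes with $\cA_A$. So $U_i$ is Markov on its component.

\paragraph{Gluing.} For a cut vertex $v$, let $\cD_v$ be the set of components of $G-v$. Lemma~\ref{lem:multi} gives
\[
U=\prod_{D\in\cD_v}U_{v,D},\qquad U_{v,D}\in\cA_{D\cup\{v\}},
\]
with commuting factors. In particular, each factor commutes with $U$.

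Factors at different cut vertices $v,v'$ commute as well. Let $D_0\in\cD_v$ contain $v'$ and let $D_0'\in\cD_{v'}$ contain $v$. For $D\ne D_0$, the set $D\cup\{v\}$ lies in $D_0'$. So $U_{v,D}$ and $U_{v',D'}$ have disjoint supports whenever $D\ne D_0$ and $D'\ne D_0'$. The remaining cases follow from $U_{v,D_0}=U\prod_{D\ne D_0}U_{v,D}^{-1}$ and the corresponding formula at $v'$.

For a block $C$ and a cut vertex $v\in C$, let $D(v,C)\in\cD_v$ be the component that contains $C\setminus\{v\}$. The map $C\mapsto D(v,C)$ is a bijection from the blocks containing $v$ to $\cD_v$. Define the commuting unitaries
\[
F_C=U\prod_{\text{cut vertices }v\in C}\ \prod_{D\in\cD_v\setminus\{D(v,C)\}}U_{v,D}^{-1}.
\]
The sets $D$ in this product partition $V\setminus C$. For each of them, $UU_{v,D}^{-1}$ commutes with $\cA_D$, and the other factors are supported outside $D$. Thus $F_C\in\cA_C$. In $\prod_CF_C$, each $U_{v,D}^{-1}$ occurs $|\cD_v|-1$ times, so
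\[
\prod_{C\in\cC}F_C=U^{\,|\cC|-\sum_v(|\cD_v|-1)}=U.
\]
The exponent is $1$ because it is the number of nodes minus the number of edges of the block-cut tree.

\subsection{The gem and the dart}
Put qubit $1$ on $a$, qubits $2,3$ on $p$, and qubit $4$ on $b$. Let
\[
L=X_1X_2X_3X_4\,\CZ_{12}\CZ_{23}\CZ_{34},\qquad\text{so that}\qquad L^2=-Z_1Z_4,\quad L^4=I.
\]
Put two qubits on $h$, with basis $\ket{k}$, $k\in\{0,1,2,3\}$, and one qubit on $c$. Let
\[
T\ket{k}_h\ket{y}_c=(-1)^{y\lfloor k/2\rfloor}\ket{k+1\bmod4}_h\ket{y}_c,\qquad U=L\otimes T.
\]
This is a circuit of $X$, CNOT and $\CZ$ gates. With $\Pi_k=\ket{k}\bra{k}_h$, we have $U\Pi_kU^\dagger=\Pi_{k+1}$, with indices modulo $4$. The dart is a spanning subgraph of the gem. It therefore suffices to show that $U$ is Markov on the dart and does not factorize on the gem.

\paragraph{Markov property.} Take a separation of the dart with $A,B\neq\emptyset$; the other cases are trivial. Then $h\in S$. If $a$ and $b$ are not on opposite sides, one side is $\{c\}$, and the factors $L$ and $T$ give a splitting. Otherwise $p\in S$. By the reflection symmetry of $L$, we may assume that $A=\{a\}$ and $b\in B$.

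Write $L=W_0W_0'$ with $W_0=X_1X_2\CZ_{12}$ and $W_0'=X_3X_4\CZ_{23}\CZ_{34}$. Let $\cN_a$ be the algebra generated by $\cA_a$ and $Z_2$, and $\cN_b$ the one generated by $Z_3$ and $\cA_b$. Both are invariant under conjugation by $L$. The unitary $W_0$ commutes with $\cN_b$, and $W_0'$ commutes with $\cN_a$. The two do not commute with each other, but the counter repairs this, much as a group extension removes an anomaly in \cite{WWW}. Set
\[
W=\sum_{k=0}^3L^kW_0L^{-k}\otimes\Pi_k.
\]
Each $L^kW_0L^{-k}$ commutes with $\cN_b$, so $W\in\cA_{\{a,p,h\}}$. Since $L^4=I$, conjugation by $U$ permutes the four terms, so $W$ commutes with $U$. Finally,
\[
W^{-1}U=\Big(\sum_kL^kW_0'L^{-k}\otimes\Pi_k\Big)\,T
\]
commutes with $\cN_a\supseteq\cA_a$. This is a splitting.

\paragraph{No factorization.} Suppose $U=F_1F_2F_3$ with commuting gates on $\{a,p,h\}$, $\{p,b,h\}$ and $\{b,c,h\}$. The algebra $\cM_c$ contains
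\[
X_cU^\dagger X_cU=\Pi_0+\Pi_1-\Pi_2-\Pi_3
\]
and its conjugate by $U$. These two operators generate all $\Pi_k$. By Lemma~\ref{lem:orbit}(a), $F_1$ and $F_2$ commute with each $\Pi_k$. Hence $F_1=\sum_kf_k\otimes\Pi_k$ with $f_k\in\cA_{\{a,p\}}$, and $F_3\Pi_kF_3^\dagger=\Pi_{k+1}$.

The gate $F_3$ commutes with each $f_k$ and with $F_1$, so all $f_k$ are equal. Thus $F_1\in\cA_{\{a,p\}}$. It commutes with $U$ and $T$, hence with $L^2=-Z_1Z_4$, and hence with $Z_1$. The gates $F_2$ and $F_3$ commute with $Z_1$ too. This contradicts $UZ_1U^\dagger=-Z_1$.

\subsection{Necessity}
Suppose that $G$ has an induced hole, gem or dart $G'=(V',E')$. The previous subsection and Theorem~\ref{thm:ring} with $m=2$ provide a Clifford circuit $U'$ that is Markov on $G'$ and does not factorize. It is a signed permutation matrix, so its eigenvalues are roots of unity.

Give each $v\notin V'$ one qubit and the gate $\operatorname{diag}(1,e^{i\theta_v})$, where $\pi$ and the $\theta_v$ are linearly independent over $\mathbb Q$. Let $U$ be the tensor product of $U'$ with these gates. It is Markov on $G$, because separations of $G$ restrict to separations of $G'$.

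Each eigenvalue of $U$ determines the bit string on $V\setminus V'$. The gates of a factorization of $U$ commute with $U$, so they preserve the subspace on which this string is zero. Their restrictions to it are commuting unitaries on the cliques $C\cap V'$ with product $U'$. Grouping them into maximal cliques of $G'$ would factorize $U'$. So $U$ does not factorize. \qedb

\section{Proof of Theorem \ref{thm:ring}}\label{app:ring}
Sums of bits are taken modulo $2$. On a ring, $q(x)+q(\bar x)$ is constant, so $R^2=\pm I$.

\paragraph{Markov property.} Let $(A,S,B)$ be a separation with $A,B\ne\emptyset$. Let $J$ consist of the qubits of $A$ and their neighbours on the ring. Since $m\ge2$, the set $J$ contains neither a qubit of $B$ nor a neighbour of one. List the ring edges that leave $J$ as $\{i_s,j_s\}$, with $i_s\in J$ and $j_s\notin J$. Their number is positive and even, and all their endpoints belong to $S$. Let $q_J$ and $q_{J^c}$ be the parts of $q$ inside $J$ and inside its complement. Then $q=f+f'$ for
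\[
f=q_J+\sum_sx_{i_s}(x_{j_s}+x_{j_1}),\qquad f'=q_{J^c}+x_{j_1}\sum_sx_{i_s}.
\]
Flipping all bits outside $J$ preserves $f$. Flipping all bits in $J$ preserves $f'$, because the last sum has an even number of terms. Hence
\[
W=\Big(\prod_{k\in J}X_k\Big)(-1)^{f}\qquad\text{and}\qquad W'=\Big(\prod_{k\notin J}X_k\Big)(-1)^{f'}
\]
commute and have product $R$. The first acts trivially on $B$ and the second acts trivially on $A$.

\paragraph{A local obstruction.} Let $0,1,2$ be consecutive vertices. We show that no factorizing $F=\prod_vF_{v,v+1}$ satisfies
\begin{equation}\label{eq:agree}
FxF^\dagger=RxR^\dagger\qquad\text{for all }x\in\cA_{\{0,1,2\}}.
\end{equation}
In particular, $R$ does not factorize.

Assume \eqref{eq:agree}. Let $l$ be the last qubit of vertex $0$ and $r$ the first qubit of vertex $2$. Let $L$ be defined as in \eqref{eq:czx} on the open chain $l,\dots,r$, and let $\gamma(x)=LxL^\dagger$. Then $L^2=\pm Z_lZ_r$. Let $\cN_0$ be generated by $\cA_0$ and $Z_{l+1}$, and $\cN_2$ by $Z_{r-1}$ and $\cA_2$. Both are $\gamma$-invariant. They act on disjoint sets of qubits because $m\ge2$.

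Put $P=F_{01}F_{12}$. On $\cA_1$, conjugation by $P$, $F$, $R$ and $L$ all agree. So $D=L^\dagger P$ lies in $\cA_{\{0,2\}}$. We have $P^\dagger\cA_0P=F_{01}^\dagger\cA_0F_{01}$ and $P^\dagger Z_{l+1}P=-Z_{l+1}$, whence
\[
D^\dagger\cA_0D\subseteq P^\dagger\cN_0P\subseteq\cA_{\{0,1\}}.
\]
The left side also lies in $\cA_{\{0,2\}}$, so it equals $\cA_0$. Thus $D$ is a product of a unitary on vertex $0$ and a unitary on vertex $2$. It follows that $P=\gamma(D)L=abL$ with unitaries $a\in\cN_0$ and $b\in\cN_2$. Squaring gives
\[
P^2=\pm\mu\nu,\qquad \mu=a\gamma(a)Z_l\in\cN_0,\qquad \nu=b\gamma(b)Z_r\in\cN_2.
\]
Using $\gamma^2(a)=Z_laZ_l$ and $\gamma(Z_l)=-Z_l$, we find
\begin{equation}\label{eq:anomaly}
P\mu P^\dagger=a\gamma(\mu)a^\dagger=a\gamma(a)\,Z_laZ_l\,(-Z_l)\,a^\dagger=-\mu.
\end{equation}

On the other hand, for $x\in\cA_1$, two applications of \eqref{eq:agree} give $P^2xP^{-2}=F^2xF^{-2}=R^2xR^{-2}=x$. Every operator on qubit $l+1$ therefore commutes with $P^2$ and with $\nu$, and hence with $\mu$. So $\mu\in\cA_0$, and likewise $\nu\in\cA_2$. Now $F_{01}$ commutes with $P^2$ and with $\nu$, and hence with $\mu$. The gate $F_{12}$ commutes with $\mu$ because their supports are disjoint. So $P$ commutes with $\mu$, contradicting \eqref{eq:anomaly}.

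\paragraph{The overlap.} We may assume $n\ge5$. The left side of \eqref{eq:agree} depends only on the four gates on the vertices $-1,\dots,3$. Such commuting quadruples form a compact set that does not depend on $n$. For each of them, some Pauli string $g$ on the vertices $0,1,2$ violates \eqref{eq:agree}. This means that the real number
\[
\beta(g)=\tau(RgR^\dagger\,FgF^\dagger)
\]
is less than $1$. By compactness, $\min_g\beta(g)\le1-2\varepsilon_m$ for some $\varepsilon_m\in(0,1)$ that depends only on $m$.

Choose $\lfloor n/5\rfloor$ disjoint windows of five consecutive vertices, and such a string $g_t$ in the middle of each. Let $\cE$ be the average of conjugation over the group generated by the $g_t$. It preserves $\tau$ and is an orthogonal projection for the inner product $\tau(x^\dagger y)$. For $K=R^\dagger F$, Cauchy-Schwarz gives
\[
|\tau(K)|^2\le\tau\big(\cE(K)^\dagger\cE(K)\big)=\tau\big(K^\dagger\cE(K)\big)=\prod_t\frac{1+\beta(g_t)}2\le(1-\varepsilon_m)^{\lfloor n/5\rfloor}.
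\]
The last equality uses $\tau(K^\dagger gKg)=\beta(g)$ and the fact that $\tau$ is multiplicative over disjoint windows. \qedb

\section{Proof of Theorem \ref{thm:biclique}}\label{app:biclique}
We have
\[
U_Q=(I\otimes Q)\,\Sigma\,(I\otimes Q^\dagger)=(Q^\dagger\otimes I)\,\Sigma\,(Q\otimes I),
\]
and $\Sigma$ is a product of $n$ disjoint two-qubit swaps. The first expression writes $U_Q$ as a product of $n$ commuting unitaries, each supported on one left vertex and the right side. The second does the same with the sides exchanged. In a separation with $A,B\ne\emptyset$, both $A$ and $B$ lie on one side and $S$ contains the other side. Grouping the factors of the appropriate product gives a splitting.

(i) The $U_Q$ form an orbit of $\Sigma$ under conjugation by $\mathrm U(2^n)$, and the stabilizer consists of the scalars. The orbit is thus a submanifold of dimension $4^n-1$. Sums of Hermitian clique terms form a real vector space of dimension $1+6n+9n^2$, which is smaller for $n\ge4$. The smooth map $H\mapsto e^{iH}$ does not increase Hausdorff dimension.

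(ii) Let $d=2^n\ge8$ and let $Q$ be Haar random. We use the following concentration bound \cite{MM}. There is an absolute constant $c_0>0$ such that every real function $\varphi$ on $\mathrm U(d)$ that is $\lambda$-Lipschitz in the Hilbert-Schmidt norm satisfies
\[
\Pr[\varphi\ge\mathbb E\varphi+t]\le\exp(-c_0dt^2/\lambda^2)\qquad(t>0).
\]
For a fixed unitary $F$, the function $\varphi(Q)=\operatorname{Re}\tau(F^\dagger U_Q)$ is $2/\sqrt d$-Lipschitz. Since $\mathbb E[Q\otimes Q^\dagger]=\Sigma/d$, its mean is at most $1/d\le1/8$. Therefore
\[
\Pr[\varphi\ge1/4]\le\exp(-c_04^n/256).
\]

The group $\mathrm U(4)$ has a $1/(4s)$-net in operator norm of size at most $(c_1s)^{32}$, for an absolute constant $c_1$. So every circuit of at most $s$ gates is within $1/4$ of one of at most $(4n^2(c_1s)^{32})^s$ fixed circuits. For $s=\lfloor c4^n/n\rfloor$ with $c$ small and $n$ large, this number is below $\exp(c_04^n/256)$. By the union bound, some $Q$ has $\operatorname{Re}\tau(F^\dagger U_Q)\le1/2$ for all circuits $F$ of at most $s$ gates. A global phase can be absorbed into a gate, so the same bound holds for the modulus. \qedb

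\section{Proof of Theorem \ref{thm:chordal}}\label{app:chordal}
Call $U$ \emph{confined} if $\cM_u$ and $\cM_v$ commute for all distinct non-adjacent $u,v$. Markov unitaries are confined, by Lemma~\ref{lem:orbit}(c) with $A=\{u\}$ and $B=\{v\}$. We prove the statement for confined unitaries by induction on $|\cC|$. The case $|\cC|=1$ is trivial.

Let $C_1$ be a leaf of a junction tree of $G$, and let $A$ be the set of vertices that lie in no other maximal clique. Then $G-A$ is chordal with maximal cliques $\cC\setminus\{C_1\}$. No edge joins $A$ to $V\setminus C_1$, so $\cM_A\subseteq\cA_{C_1}$.

The maps $x\mapsto x$ and $x\mapsto UxU^\dagger$ are unital $*$-homomorphisms from the full matrix algebra $\cA_A$ to $\cM_A$. In each simple summand of $\cM_A$ they are representations of the same dimension, and so they are unitarily equivalent. Hence some unitary $F_1\in\cM_A$ satisfies $F_1xF_1^\dagger=UxU^\dagger$ on $\cA_A$. Then $U'=F_1^\dagger U$ is supported on $V\setminus A$.

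Let $u,v\notin A$ be distinct and non-adjacent. One of them, say $u$, lies outside the clique $C_1$. Then $\cM_u$ commutes with $\cM_A$, and hence with $F_1$. So $\cM_u$ is invariant under conjugation by $U'$, and it contains the orbit algebra of $u$ for $U'$. It also commutes with $\cA_v$. By Lemma~\ref{lem:orbit}(b), $U'$ is confined on $G-A$, and the induction hypothesis applies.

A graph of treewidth $w$ is a spanning subgraph of a chordal graph with at most $|V|$ maximal cliques, each of size at most $w+1$. Adding edges preserves the Markov property. Each clique gate has an exact circuit of $\cO(4^{w})$ one- and two-qubit gates \cite{VMS}. \qedb

\section{Proof of Theorem \ref{thm:neat}}\label{app:neat}
We use two facts about a full-rank state $\rho$. It is a quantum Markov network if and only if, at every separation, $\log\rho$ is a sum of two commuting Hermitian operators in $\cA_{A\cup S}$ and $\cA_{S\cup B}$ \cite[Sections II and III]{BP}. In that case $\log\rho$ is a sum of Hermitian clique terms (\cite{LP}; see \cite[Theorem 2]{BP}).

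Let $U$ be neat and Markov, and let $\Gamma$ be the group generated by its eigenvalues. It is finitely generated and torsion-free, and hence free abelian. Choosing arguments for the elements of a basis gives a homomorphism $\ell:\Gamma\to\mathbb R$ with $e^{i\ell(z)}=z$ on $\Gamma$. Since $\mathbb R$ is divisible, $\ell$ extends to a homomorphism on the whole unit circle, with no continuity required.

For a unitary $W$, define the Hermitian operator $\ell(W)$ by applying $\ell$ to its eigenvalues. It is a polynomial in $W$, so it is supported wherever $W$ is and commutes with whatever commutes with $W$. Simultaneous diagonalization gives
\begin{equation}\label{eq:log}
\ell(WW')=\ell(W)+\ell(W')\qquad\text{whenever }WW'=W'W.
\end{equation}
Put $H=\ell(U)$, so that $U=e^{iH}$. By \eqref{eq:split} and \eqref{eq:log}, $e^H/\operatorname{Tr}e^H$ is a quantum Markov network. This proves the first claim. If (ii) holds, then $H=\sum_Ch_C$ with commuting terms, and $U=\prod_Ce^{ih_C}$ factorizes.

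Conversely, assume (i) and let $\rho$ be a full-rank quantum Markov network. The eigenvalues of $\log\rho$ generate a countable subgroup $\Delta\subseteq\mathbb R$. For all but countably many $t>0$, the map $\delta\mapsto e^{it\delta}$ is injective on $\Delta$. For such $t$, the unitary $U=e^{it\log\rho}$ is Markov and neat, and we may take $\ell(e^{it\delta})=t\delta$ above. By (i), $U=\prod_CF_C$ with commuting gates. Then \eqref{eq:log} gives $\log\rho=t^{-1}\sum_C\ell(F_C)$, a sum of commuting Hermitian clique terms.

Finally, let $U$ be any Markov unitary, and let $k$ be the order of the torsion subgroup of $\Gamma$. The eigenvalues of $U^k$ generate the torsion-free group $\{z^k:z\in\Gamma\}$, and $U^k=W^kW'^k$ is a splitting at every separation. \qedb

\end{document}
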